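\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Solvability Thresholds for Weakly Coupled\\ Variational Inequalities on Unbounded Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arefizadeh and Nedi\'c showed that an unconstrained Variational Inequality (VI) is solvable if its mapping is continuously differentiable, has a closed range, and is weakly coupled, meaning that its Jacobian is strictly row diagonally dominant. We determine how far this result extends to a closed convex set $K\subseteq\R^m$. Suppose that the diagonal Jacobian entries have prescribed signs, and magnitudes bounded away from zero and infinity. We give a necessary and sufficient condition on the recession cone of $K$ for all such VIs with coupling ratio below a given level to be solvable. Whenever it fails, we construct an affine VI with no solution. For positive signs, the condition is a threshold on the coupling ratio. The threshold is $1/(m-1)$ for a budget half-space, $1/\sqrt{m-1}$ for the second-order cone, and $0$ for the $2\times2$ semidefinite cone. It is $1$ exactly when the recession cone is closed under coordinatewise truncation. Under the original hypotheses, which allow any signs, solvability is guaranteed exactly on products of a coordinate subspace and a compact set. With a closed range in place of the diagonal bounds, we also obtain exact criteria for prescribed signs when $K$ is a compact set plus a cone, and for positive signs and coupling ratio uniformly below one when $K$ is semialgebraic.
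\end{abstract}

\section{Introduction}

A game whose players share a convex constraint set $K$ leads to a Variational Inequality (VI) over $K$ \cite{Rosen,FP}. If $K$ is compact, continuity of the game mapping $F$ is enough for a solution to exist \cite{HS}. If $K$ is unbounded, one usually assumes strong monotonicity or coercivity. These assumptions can be destroyed by rescaling the cost of a single player.

Arefizadeh and Nedi\'c \cite{AN1} asked when a non-monotone VI is solvable over a closed convex set that need not be compact. One of their conditions, \emph{weak coupling}, is unaffected by such rescaling. It requires each marginal cost to be more sensitive to the player's own action than to all other actions together, and it allows a cost to be concave in the player's own action. They proved that weak coupling and a closed range give a solution for $K=\R^m$. For other sets, their result requires a closed range and a rank condition for the natural mapping, and they point out that the closed range may not be inherited from $F$. The later papers \cite{AN2,AN3} give further sufficient conditions through the normal mapping, degree theory, and $P$-type properties.

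Diagonal dominance is classical in games with product action sets \cite{GM,PO}, and uniform $P$-functions give solvable VIs over Cartesian products \cite{More}, \cite[Proposition 3.5.10]{FP}. For sets with no product structure, the closest earlier tools are exceptional sequences \cite{Eaves,Smith} and recession analysis. For example, Gowda and Sossa \cite{GS} prove solvability for a weakly homogeneous mapping whose recession problem has only the zero solution and a nonzero index. These are sufficient conditions on a given pair $(K,F)$, and our existence proofs follow their approach. To our knowledge, this literature does not identify the sets on which weak coupling guarantees a solution, or how weak the coupling must be on a given set.

We answer these questions for the following classes of weakly coupled mappings.
\begin{itemize}
\item[a)] \emph{Diagonal entries with prescribed signs, bounded away from zero and infinity.} For every closed convex set, all VIs with coupling ratio below $\rho\in(0,1]$ are solvable if and only if two conditions hold. The coordinates with negative signs must split off from the recession cone $K_\infty$ as a subspace, and $\rho$ must not exceed an explicit number $\tau(K_\infty)$. Otherwise, there is an affine counterexample (Theorem~\ref{thm:main}).
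\item[b)] \emph{The hypotheses of \cite{AN1}: pointwise weak coupling and a closed range.} Solvability is guaranteed exactly on products of a coordinate subspace and a compact set. When the signs are prescribed and $K$ is a compact set plus a cone, as every polyhedron is, the criterion of a) with $\rho=1$ remains exact (Theorem~\ref{thm:closed}).
\item[c)] \emph{A closed range, positive signs, and coupling ratio uniformly below one.} For semialgebraic $K$ we again find the exact threshold. It is no longer determined by the recession cone (Theorem~\ref{thm:semi}).
\end{itemize}
The main work is in the counterexamples. A nonzero solution of the recession problem only defeats the usual existence proof; the VI may still be solvable. We show how to turn such a solution into an affine mapping for which the VI has no solution anywhere in $K$.

Section~\ref{sec:notions} introduces the terminology and the number $\tau$. Section~\ref{sec:main} proves the three characterizations. Section~\ref{sec:sets} evaluates the threshold for some common sets, and Section~\ref{sec:conclusions} concludes.

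\section{Notions and Terminology}\label{sec:notions}

Throughout, $K\subseteq\R^m$ is nonempty, closed, and convex. We write $K_\infty=\{u\mid K+u\subseteq K\}$ for its recession cone, $\Pi_K$ for the Euclidean projection on $K$, and $e_i$ for the $i$-th coordinate vector. The norm $\|\cdot\|$ is Euclidean. The normal cone at $x\in K$ is
\[N_K(x)=\{n\mid \ip{n}{z-x}\le0\ \hbox{ for all }z\in K\},\]
and $N_K(x)$ is empty for $x\notin K$. Normal cones are monotone: $\ip{n-n'}{x-x'}\ge0$ for $n\in N_K(x)$ and $n'\in N_K(x')$. For a closed convex cone $C$ with polar cone $C^\circ$,
\begin{equation}\label{eq:cone}
v\in N_C(u)\quad\iff\quad u\in C,\quad v\in C^\circ,\quad \ip{u}{v}=0.
\end{equation}
A point $x$ solves VI$(K,F)$ when $-F(x)\in N_K(x)$. A solution exists if $K$ is compact and $F$ is continuous \cite{HS}.

\begin{definition}[Weak Coupling \cite{AN1} and Coupling Ratio]
The coupling ratio of a matrix $A$ with nonzero diagonal entries is
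\[\kappa(A)=\max_i\frac{\sum_{j\ne i}|A_{ij}|}{|A_{ii}|}.\]
A mapping $F:\R^m\to\R^m$ is weakly coupled if it is continuously differentiable and, for every $x$, the Jacobian $\nabla F(x)$ has nonzero diagonal entries and $\kappa(\nabla F(x))<1$. Its coupling ratio is $\kappa(F)=\sup_x\kappa(\nabla F(x))$. Its signature is the diagonal matrix $\Sigma$ with $\Sigma_{ii}=\sign\nabla_{x_i}F_i(x)$, which does not depend on $x$. We call $F$ regular if there are $\mu,L>0$ such that $\mu\le|\nabla_{x_i}F_i(x)|\le L$ for all $i$ and $x$.
\end{definition}

If $A_{ii}>0$, then for every vector $u$,
\begin{equation}\label{eq:row}
u_i(Au)_i\ge A_{ii}|u_i|\big(|u_i|-\kappa(A)\|u\|_\infty\big).
\end{equation}
Let $F$ be weakly coupled with $\Sigma_{ii}=1$, and let $x\ne p$. Integrating \eqref{eq:row} along the segment from $p$ to $x$ gives
\begin{equation}\label{eq:sign}
(x_i-p_i)\big(F_i(x)-F_i(p)\big)>0\quad\hbox{if }|x_i-p_i|=\|x-p\|_\infty\ \hbox{ or }\ |x_i-p_i|>\kappa(F)\|x-p\|_\infty.
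\end{equation}

Given a signature $\Sigma$, we write $x=(a,y)$, where $a$ collects the coordinates with $\Sigma_{ii}=1$ and $y$ those with $\Sigma_{ii}=-1$. Either block may be absent.

\begin{definition}[Split Cone]
A closed convex cone $C$ is $\Sigma$-split if $C=C_+\times V$, where $C_+$ is a cone in the $a$-coordinates and $V$ is a linear subspace in the $y$-coordinates.
\end{definition}

Every closed convex cone is $I$-split. For a $\Sigma$-split cone, we use the reflection $Q=I-2\Pi_{\{0\}\times V}$. Since $N_C(a,y)=N_{C_+}(a)\times V^\perp$ on $C$, we have
\begin{equation}\label{eq:split}
Qu=\Sigma u\quad\hbox{and}\quad \Sigma N_C(u)=N_C(u)\qquad\hbox{for all }u\in C.
\end{equation}

\begin{definition}[Coupling Threshold]
For $u,v\in\R^m$ with $u\ne0$, let
\[\omega(u,v)=\frac{\max\{|u_i|\mid u_iv_i\ge0\}}{\|u\|_\infty},\]
where an empty maximum is $0$. The threshold of a closed convex cone $C\ne\{0\}$ is
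\[\tau(C)=\inf\{\omega(u,v)\mid u\ne0,\ v\in N_C(u)\}\in[0,1].\]
We set $\tau(\{0\})=1$.
\end{definition}

These notions are preserved when coordinates are permuted or reflected in the domain and the range simultaneously. We can therefore normalize a nonzero vector $u$ so that $u_1=\|u\|_\infty=1$. The first lemma relates $\omega$ to the coupling ratio.

\begin{lemma}\label{lem:omega}
Let $u,v\in\R^m$ with $u\ne0$.
\begin{itemize}
\item[(a)] If $A$ has positive diagonal entries and $v=-Au$, then $\omega(u,v)\le\kappa(A)$.
\item[(b)] Let $u_1=\|u\|_\infty=1$ and $\omega(u,v)<\rho\le1$. Then $v=-D(u-w)$ for a positive diagonal matrix $D$ and a vector $w$ with $w_1=0$ and $\|w\|_\infty<\rho$. Thus, $A=D(I-we_1^T)$ satisfies $v=-Au$ and $\kappa(A)<\rho$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:row}. For (b), if $u_jv_j<0$, set $w_j=0$ and $D_{jj}=-v_j/u_j$. This covers $j=1$, since $\omega(u,v)<1$. For every other $j$ we have $|u_j|<\rho$. We then set $w_j=u_j+v_j/D_{jj}$, with $D_{jj}$ large enough that $|w_j|<\rho$.
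\end{proof}

For $r>0$, let $[x]_r$ be the truncation of $x$, that is, its projection on $[-r,r]^m$. The next lemma describes the cones with the largest possible threshold. Its argument with two projections is familiar from invariance criteria for semigroups \cite{Ouhabaz}.

\begin{lemma}\label{lem:trunc}
A closed convex cone $C$ has $\tau(C)=1$ if and only if $[x]_r\in C$ for all $x\in C$ and $r>0$.
\end{lemma}
\begin{proof}
Suppose that $C$ is closed under truncation, and let $v\in N_C(u)$ with $\|u\|_\infty=1$. For $r<1$ close to $1$, the inequality $\ip{v}{[u]_r-u}\le0$ gives $\sum_{i:|u_i|=1}u_iv_i\ge0$. Hence $\omega(u,v)=1$.

Conversely, suppose that $\tau(C)=1$. Let $x\in C$, $z=[x]_r$, and $u=\Pi_C[z]$, so that $z-u\in N_C(u)$. If $u\ne0$, some index $i$ has $|u_i|=\|u\|_\infty$ and $u_i(z_i-u_i)\ge0$, and then $|u_i|\le|z_i|\le r$. Thus $u\in[-r,r]^m$ in every case. The projection inequalities for the cube and the cone give $\ip{x-z}{u-z}\le0$ and $\ip{u-x}{u-z}\le0$. Their sum is $\|u-z\|^2\le0$, so $z\in C$.
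\end{proof}

\section{Main Results}\label{sec:main}

Our starting point is the following unconstrained result.

\begin{theorem}[Theorem 2 and Lemma 2 of \cite{AN1}]\label{thm:AN}
If $F$ is weakly coupled and $F(\R^m)$ is closed, then $F$ has a zero.
\end{theorem}

Subtracting constants shows that such a mapping is onto. A regular weakly coupled mapping with $\kappa(F)<1$ satisfies these hypotheses, since \eqref{eq:row}, applied to $\Sigma F$, gives $\|F(x)-F(p)\|_\infty\ge\mu(1-\kappa(F))\|x-p\|_\infty$.

We need two standard facts about the behavior of a VI at infinity. The second is the exceptional sequence alternative \cite{Eaves,Smith}, with a reflection inserted to handle the negative signs.

\begin{lemma}\label{lem:limit}
Let $n^k\in N_K(x^k)$, $t_k\to+\infty$, and $t_k'>0$. If $x^k/t_k\to u$ and $n^k/t_k'\to v$, then $v\in N_{K_\infty}(u)$.
\end{lemma}
\begin{proof}
We have $u\in K_\infty$ by \cite[Theorem 8.2]{Rock}. Each $n^k$ lies in $K_\infty^\circ$, so $v\in K_\infty^\circ$. For a fixed $x^0\in K$, divide $\ip{n^k}{x^k-x^0}\ge0$ by $t_kt_k'$ and pass to the limit. This gives $\ip{v}{u}\ge0$, and \eqref{eq:cone} applies.
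\end{proof}

\begin{lemma}\label{lem:exceptional}
Let $K_\infty$ be $\Sigma$-split, let $x^0\in K$, and let $F$ be continuous. If VI$(K,F)$ has no solution, then there are $x^k\in K$ and $\lambda_k>0$ such that $\|x^k\|\to\infty$ and
\begin{equation}\label{eq:exceptional}
n^k:=-F(x^k)-\lambda_kQ(x^k-x^0)\in N_K(x^k).
\end{equation}
\end{lemma}
\begin{proof}
For $k\ge1$, let $x^k$ solve the VI with mapping $QF$ over $\{x\in K\mid\|x-x^0\|\le k\}$. By the sum rule for normal cones,
\[-QF(x^k)-\lambda_k(x^k-x^0)\in N_K(x^k)\]
for some $\lambda_k\ge0$, with $\lambda_k=0$ unless $\|x^k-x^0\|=k$. Every normal vector of $K$ is orthogonal to the subspace $\{0\}\times V\subseteq K_\infty$, so it is fixed by $Q$. Applying $Q$ gives \eqref{eq:exceptional}. Since $x^k$ does not solve VI$(K,F)$, we have $\lambda_k>0$.
\end{proof}

Our counterexamples are built on the recession cone and then transferred to $K$ through the following notion.

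\begin{definition}[Obstruction]
A matrix $A$ and a vector $q$ form an obstruction for a closed convex cone $C$ if the relations $-Ax-sq\in N_C(x)$ and $s\ge0$ hold only for $(x,s)=(0,0)$.
\end{definition}

\begin{lemma}\label{lem:transfer}
Let $(A,q)$ be an obstruction for $K_\infty$. For all $A'$ sufficiently close to $A$ and all sufficiently large $s$, the VI over $K$ with mapping $x\mapsto A'x+sq$ has no solution.
\end{lemma}
\begin{proof}
Otherwise, there are $A_k\to A$, $s_k\to+\infty$, and $x^k$ with $-A_kx^k-s_kq\in N_K(x^k)$. Let $t_k=\|x^k\|+s_k$. Along a subsequence, $(x^k,s_k)/t_k\to(u,s)\ne(0,0)$. Lemma~\ref{lem:limit} gives $-Au-sq\in N_{K_\infty}(u)$, a contradiction.
\end{proof}

The next lemma is the key step. Under its hypothesis, the first coordinate determines all the others, so only two rays need to be examined. A small change of the matrix makes the first player push in the same direction on both.

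\begin{lemma}\label{lem:key}
Let $C$ be a closed convex cone that is not a subspace. Suppose that deleting the first row and column of $A$ leaves a positive diagonal matrix, and that $-Au\in N_C(u)$ for some $u$ with $u_1=1$. Then there are matrices $A'$ arbitrarily close to $A$ for which $(A',e_1)$ or $(A',-e_1)$ is an obstruction for $C$.
\end{lemma}
\begin{proof}
Call $(x,s)$, with $s\in\R$, a \emph{response} of $A$ if $se_1-Ax\in N_C(x)$. Positive multiples of responses are responses, and $(0,0)$ and $(u,0)$ are responses.

We first arrange that $(-u,0)$ is not a response. If it is one, then $\pm u\in C$ and $\pm Au\in C^\circ$. Since $C^\circ$ is not a subspace, there is $n\in C^\circ$ with $-n\notin C^\circ$. For $\eta>0$, the vector $-Au+\eta n$ belongs to $C^\circ=N_C(u)$. Its negative does not, since adding $-Au$ to it would give $-\eta n\in C^\circ$. We may therefore replace $A$ by $A-\eta ne_1^T$ with $\eta$ small. This preserves the hypotheses, and $(-u,0)$ is no longer a response.

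Let $(x,s)$ and $(x',s')$ be responses with $x_1=x_1'$. Monotonicity of $N_C$ gives $\ip{A(x-x')}{x-x'}\le0$, and the hypothesis on $A$ gives $x=x'$. Moreover, by \eqref{eq:cone},
\begin{equation}\label{eq:multiplier}
sx_1=\ip{Ax}{x},
\end{equation}
so $s=s'$ if $x_1\ne0$. Thus, $(u,0)$ is the only response with $x_1=1$, every response with $x_1=0$ has $x=0$, and there is at most one response $(z,\bar s)$ with $z_1=-1$. If the latter exists, then $z\ne-u$, because $z=-u$ would give $\bar s=-\ip{Au}{u}=0$ by \eqref{eq:multiplier}. Hence $u$ and $z$ are linearly independent.

Now let $A'=A+e_1\ell^T$. Its responses are exactly the pairs $(x,s+\ip{\ell}{x})$, where $(x,s)$ is a response of $A$. If $(z,\bar s)$ exists, linear independence allows us to choose an arbitrarily small $\ell$ such that
\[\ip{\ell}{u}\qquad\hbox{and}\qquad\bar s+\ip{\ell}{z}\]
are both negative or both positive. If it does not exist, choose a small $\ell$ with $\ip{\ell}{u}<0$, and count this as the negative case.

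In the negative case, a response $(x,s)$ of $A'$ with $s\ge0$ must have $x_1=0$. Then $x=0$ and $se_1\in C^\circ$. Taking the inner product with $u\in C$ gives $s=0$. Thus $(A',-e_1)$ is an obstruction. In the positive case, a response with $s\le0$ likewise has $x=0$ and $se_1\in C^\circ$. The inner product with $z\in C$ gives $s=0$, and $(A',e_1)$ is an obstruction.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $K\subseteq\R^m$ be nonempty, closed, and convex, let $\Sigma$ be a signature, and let $\rho\in(0,1]$. The following statements are equivalent.
\begin{itemize}
\item[(a)] VI$(K,F)$ has a solution for every regular weakly coupled $F$ with signature $\Sigma$ and $\kappa(F)<\rho$.
\item[(b)] VI$(K,F)$ has a solution for every affine weakly coupled $F$ with signature $\Sigma$ and $\kappa(F)<\rho$.
\item[(c)] The cone $K_\infty$ is $\Sigma$-split and $\rho\le\tau(K_\infty)$.
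\end{itemize}
\end{theorem}
\begin{proof}
Write $C=K_\infty$. Clearly, (a) implies (b).

To show that (c) implies (a), suppose that a mapping $F$ as in (a) gives no solution, and take the sequences of Lemma~\ref{lem:exceptional}. Averaging the Jacobian of $\Sigma F$ along a segment gives $F(x^k)=F(0)+\Sigma A_kx^k$, where $A_k$ has diagonal entries in $[\mu,L]$ and $\kappa(A_k)\le\kappa(F)$. Along a subsequence,
\[A_k\to A,\qquad \frac{x^k}{\|x^k\|}\to u\in C,\qquad\frac{\lambda_k}{1+\lambda_k}\to t\in[0,1].\]
Divide \eqref{eq:exceptional} by $(1+\lambda_k)\|x^k\|$. Lemma~\ref{lem:limit} gives $-(1-t)\Sigma Au-tQu\in N_C(u)$. By \eqref{eq:split},
\[v:=-\big((1-t)A+tI\big)u\in N_C(u).\]
The matrix in parentheses has positive diagonal entries and coupling ratio at most $\kappa(F)$. By Lemma~\ref{lem:omega}(a), $\tau(C)\le\omega(u,v)\le\kappa(F)<\rho$, which contradicts (c).

It remains to construct an affine counterexample when (c) fails. Let $\mathcal M$ be the open set of matrices with signature $\Sigma$ and coupling ratio below $\rho$. By Lemma~\ref{lem:transfer}, it is enough to find an obstruction for $C$ whose matrix lies in the closure of $\mathcal M$. We do so in Cases 2--4, while Case 1 is handled directly. Let $V=\{y\mid(0,y)\in C\}$, which is a closed convex cone.

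\medskip\noindent\emph{Case 1: $C$ is a subspace.}
We first find $A\in\mathcal M$ such that $\Pi_CA$ is singular as an operator on $C$. Suppose that $C$ is not split, that is, $\Sigma C\ne C$. The operator $\Pi_C\Sigma$ on $C$ is symmetric, has norm at most $1$, and is not an isometry. It therefore has an eigenvalue $\lambda\in(-1,1)$, and we take $A=\Sigma-\lambda I$. If instead $C$ is split, then $\tau(C)<\rho$. Lemma~\ref{lem:omega}(b) gives a nonzero $u\in C$ and a matrix $A_0$ with positive diagonal entries such that $\kappa(A_0)<\rho$ and $A_0u\in C^\perp$. We take $A=\Sigma A_0$.

In both situations, some unit vector $z\in C$ is orthogonal to $AC$. We have $K=C+(K\cap C^\perp)$, and $K\cap C^\perp$ is compact because its recession cone is $\{0\}$. Hence $\ip{Ax}{z}$ is bounded on $K$. For large $s$, the mapping $F(x)=Ax+sz$ satisfies $\ip{F(x)}{z}>0$ on $K$. A solution would satisfy $F(x)\perp C$, so there is none.

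\medskip\noindent\emph{Case 2: $C$ is split and is not a subspace.}
Here $\tau(C)<\rho$. Choose $v\in N_C(u)$ with $\omega(u,v)<\rho$, normalized so that $u_1=\|u\|_\infty=1$. The matrix of Lemma~\ref{lem:omega}(b) satisfies the hypotheses of Lemma~\ref{lem:key}. We obtain an obstruction $(A',q)$ in which $A'$ has positive diagonal entries and $\kappa(A')<\rho$. By \eqref{eq:split}, $(\Sigma A',\Sigma q)$ is also an obstruction, and $\Sigma A'\in\mathcal M$.

\medskip\noindent\emph{Case 3: $V$ is not a subspace.}
Choose $y^0\in V$ with $-y^0\notin V$, and let $c=y^0+\Pi_V[-y^0]$. Then $c\in V$, $c\ne0$, and $-c\in V^\circ$. We claim that
\[A=\diag(I,-\epsilon I)\in\mathcal M,\qquad q=(0,-\epsilon c)\]
form an obstruction for small $\epsilon>0$. Otherwise, along a sequence $\epsilon\to0$, there are $(a,y)$ and $s\ge0$ such that
\[\big(-a,\epsilon(y+sc)\big)\in N_C(a,y),\qquad\|a\|+\|y\|+s=1.\]
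By \eqref{eq:cone}, we have $y+sc\in V^\circ$ and $\|a\|^2=\epsilon\ip{y+sc}{y}\to0$. Thus, a limit point $(0,\bar y,\bar s)$ satisfies $\bar y\in V$ and $\bar y+\bar sc\in V\cap V^\circ=\{0\}$. Since $\ip{\bar y}{c}\ge0$, it follows that $\bar s=0$ and $\bar y=0$, contradicting the normalization.

\medskip\noindent\emph{Case 4: $V$ is a subspace, while $C$ is neither split nor a subspace.}
We reduce the $y$-block to one coordinate and apply Lemma~\ref{lem:key} there. Some point $(a,y)\in C$ has $y\notin V$, since otherwise $C$ would be split. Choose a set $B$ of $y$-coordinates such that $y\mapsto y_B$ is a bijection from $V$ to $\R^B$. For each $y$-coordinate $j\notin B$, the vectors of $V^\perp$ supported in $B\cup\{j\}$ form a line, and these lines span $V^\perp$. We can therefore fix $j$ and a unit vector $c$ on the corresponding line such that $\ip{c}{y}>0$ for some $(a,y)\in C$. Let $E$ be the coordinate projection of the $y$-block on $B\cup\{j\}$, and define
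\[T(a,y)=(\ip{c}{y},a),\qquad \hat C=TC.\]
The set $C\cap\ker T=\{0\}\times V$ is a subspace, so $\hat C$ is closed \cite[Theorem 9.1]{Rock}. Moreover, $\hat C$ is not a subspace. If it were, each $x\in C$ would admit $x'\in C$ with $x+x'\in\{0\}\times V$, and then $-x=x'-(x+x')\in C$.

Let $\bar a$ be the vector of least norm with $\hat u=(1,\bar a)\in\hat C$. Since $c\perp V$, we have $M:=\|\bar a\|^2>0$. The optimality of $\bar a$ gives $\ip{\bar a}{a}\ge Mt$ for all $(t,a)\in\hat C$ with $t>0$. Adding a large multiple of $\hat u$, at which equality holds, extends this inequality to all of $\hat C$. Hence
\[-\hat A\hat u\in N_{\hat C}(\hat u),\qquad\hbox{where }\hat A=\diag(-M,I).\]
Lemma~\ref{lem:key} gives an obstruction $(\hat A+\Delta,\hat q)$ for $\hat C$ with $\Delta$ arbitrarily small. Define
\[A=\diag(I,-ME)+T^T\Delta T,\qquad q=T^T\hat q.\]
The rows of $A$ for the $y$-coordinates outside $B\cup\{j\}$ vanish. For small $\Delta$, all other rows have the required diagonal sign and ratio below $\rho$. Thus $A+\epsilon\Sigma\in\mathcal M$ for every $\epsilon>0$, and $A$ lies in the closure of $\mathcal M$.

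To see that $(A,q)$ is an obstruction, let $x=(a,y)$, $s\ge0$, and $n=-Ax-sq\in N_C(x)$. Both $n$ and the range of $T^T$ are orthogonal to $\{0\}\times V$. Hence $Ey\in V^\perp$, which forces $Ey=\ip{c}{y}c$. Consequently,
\[n=T^T\hat n,\qquad\hbox{where }\hat n=-(\hat A+\Delta)Tx-s\hat q.\]
The inclusion $T^T\hat n\in N_C(x)$ says that $\hat n\in N_{\hat C}(Tx)$, so $Tx=0$ and $s=0$. It follows that $a=0$, $y\in V$, and $Ey=0$. In particular $y_B=0$, and therefore $y=0$.
\end{proof}

We next return to the hypotheses of Theorem~\ref{thm:AN}. The mapping need not be Lipschitz continuous, and $\kappa(F)$ may equal $1$, so the limit argument above is not available. We use surjectivity instead.

\begin{theorem}\label{thm:closed}
Let $K\subseteq\R^m$ be nonempty, closed, and convex.
\begin{itemize}
\item[(a)] VI$(K,F)$ has a solution for every weakly coupled $F$ with a closed range if and only if $K=\R^J\times K_0$ for some set $J$ of coordinates and some compact set $K_0$ in the remaining coordinates.
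\item[(b)] Let $K$ be the sum of a compact set and a closed convex cone, and fix a signature $\Sigma$. Then VI$(K,F)$ has a solution for every weakly coupled $F$ with a closed range and signature $\Sigma$ if and only if $K_\infty$ is $\Sigma$-split and closed under truncation.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Suppose that all these VIs are solvable. By Theorem~\ref{thm:main}, $K_\infty$ is split for every signature. Taking $\Sigma=-I$ shows that it is a subspace. This subspace is invariant under every signature, so it is spanned by coordinate vectors, and $K$ has the stated form.

Conversely, let $K=\R^J\times K_0$. Replacing $F_i$ by $-F_i$ for $i\in J$ does not change the solutions, so we may assume that $\Sigma_{ii}=1$ for $i\in J$. Let $p$ be a zero of $F$, and let $R$ exceed $\|z-p_{J^c}\|_\infty$ for all $z\in K_0$. Let $x$ solve the VI over $(p_J+[-R,R]^J)\times K_0$. If $|x_i-p_i|=R$ for some $i\in J$, then \eqref{eq:sign} gives $(x_i-p_i)F_i(x)>0$. Testing the VI with $x_i$ replaced by $p_i$ gives the opposite inequality. Thus, the added constraints are inactive, and $x$ solves VI$(K,F)$.

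(b) Necessity follows from Theorem~\ref{thm:main} with $\rho=1$ and Lemma~\ref{lem:trunc}. For sufficiency, suppose that there is no solution, and take the sequences of Lemma~\ref{lem:exceptional}. The cone in the decomposition of $K$ is $C=K_\infty$. Write $x^k=b^k+u^k$, where $\{b^k\}\subseteq K$ is bounded and $u^k\in C$. Since $b^k+C\subseteq K$, we have $n^k\in N_C(u^k)$. Let $G=\Sigma F$. By \eqref{eq:split},
\begin{equation}\label{eq:oncone}
-G(x^k)-\lambda_k(u^k+d^k)\in N_C(u^k),
\end{equation}
where the vectors $d^k=\Sigma Q(b^k-x^0)$ are bounded.

Let $R_k=\|u^k\|_\infty\to\infty$. After passing to a subsequence, there are a nonempty index set $S$ and a constant $\delta$ such that $R_k-|u_i^k|\le\delta$ for $i\in S$, while $R_k-|u_i^k|\to\infty$ for $i\notin S$. We may also assume that $u_i^k$ has a constant sign $\sigma_i$ for each $i\in S$. For large $k$, the vector
\[h^k=u^k-[u^k]_{R_k-\delta-1}\]
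is supported on $S$ and satisfies $1\le\sigma_ih_i^k\le\delta+1$ there. Since $u^k-h^k\in C$, relation \eqref{eq:oncone} gives, for large $k$,
\begin{equation}\label{eq:inward}
\ip{G(x^k)}{h^k}\le-\lambda_k\ip{u^k+d^k}{h^k}\le0.
\end{equation}

We show that the left-hand side tends to $+\infty$. First, fix $i\in S$ and let $p=-N\sigma_ie_i$. For a sufficiently large constant $N$, we have $\sigma_i(x_i^k-p_i)=\|x^k-p\|_\infty>0$ for all $k$. By \eqref{eq:sign}, $\sigma_iG_i(x^k)>\sigma_iG_i(p)$. Thus, every term of the inner product is bounded below.

Second, let $M>0$ be arbitrary. Since $G$ is onto, there is a point $p$ with $\sigma_iG_i(p)=M$ for all $i\in S$. For large $k$, the norm $\|x^k-p\|_\infty$ is attained at some $i\in S$, and $x_i^k-p_i$ has sign $\sigma_i$. By \eqref{eq:sign}, $\sigma_iG_i(x^k)>M$ for this index. Hence $\ip{G(x^k)}{h^k}\to+\infty$, contradicting \eqref{eq:inward}.
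\end{proof}

\begin{remark}
Consider the natural mapping $F_K^{nat}(x)=x-\Pi_K[x-F(x)]$. We have $F_K^{nat}(x)=b$ exactly when $x-b$ solves the VI with mapping $F(\cdot+b)-b$. The classes in Theorems~\ref{thm:main} and~\ref{thm:closed} are invariant under this shift. Thus, whenever these theorems guarantee a solution, $F_K^{nat}$ is onto, and in particular has the closed range assumed in \cite{AN1}.
\end{remark}

For a general set and a mapping that is not regular, very small components of a normal vector can matter, although they vanish in the limit defining $K_\infty$. For unbounded $K$, we record their signs through
\[\tau_*(K)=\lim_{R\to\infty}\ \inf\{\omega(x,n)\mid\|x\|\ge R,\ n\in N_K(x)\}.\]
We use three standard facts of semialgebraic geometry \cite{BCR,vdD}. Sets defined by first-order formulas in semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. Finally, a semialgebraic function of one variable $t$ is given, for large $t$, by a convergent Puiseux series in $1/t$, which can be differentiated term by term.

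\begin{theorem}\label{thm:semi}
Let $K\subseteq\R^m$ be unbounded, closed, convex, and semialgebraic, and let $\rho\in(0,1]$. Then VI$(K,F)$ has a solution for every weakly coupled $F$ with a closed range, signature $I$, and $\kappa(F)<\rho$ if and only if $\rho\le\tau_*(K)$.
\end{theorem}
\begin{proof}
Suppose that such a mapping $F$ gives no solution. Let $F(p)=0$, let $\kappa(F)<r<\rho$, and use Lemma~\ref{lem:exceptional}, where now $Q=I$. Let $k$ be large and $|x_i^k|>r\|x^k\|_\infty$. Then $x_i^k-p_i$ and $x_i^k-x_i^0$ have the sign of $x_i^k$, and $|x_i^k-p_i|>\kappa(F)\|x^k-p\|_\infty$. By \eqref{eq:sign} and \eqref{eq:exceptional}, $x_i^kn_i^k<0$. Hence $\omega(x^k,n^k)\le r$, and $\tau_*(K)<\rho$.

Conversely, let $\tau_*(K)<r<\rho$. After permuting and reflecting coordinates, the system
\[n\in N_K(x),\qquad x_1=\|x\|_\infty=t,\qquad\omega(x,n)\le r\]
is solvable for arbitrarily large $t$. It is semialgebraic, so it has a continuously differentiable semialgebraic solution $(x(t),n(t))$ on a half-line $t\ge t_0$. We increase $t_0$ below when needed. By the Puiseux expansion, $x(t)/t$ and $x'(t)$ converge to the same vector $u$, with $u_1=\|u\|_\infty=1$.

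Let $v_j\in\{-1,0,1\}$ be the eventual sign of $n_j(t)$. After multiplying $n(t)$ by a large power of $t$, we have $v_jn_j(t)\to+\infty$ and $v_jn_j'(t)>0$ whenever $v_j\ne0$. If $|u_j|>r$, then $u_jv_j<0$. Thus $\omega(u,v)\le r$ and $v_1=-1$. Lemma~\ref{lem:omega}(b) gives $w$ with $\|w\|_\infty<\rho$ and $\sign(u_j-w_j)=-v_j$ for all $j$.

We construct a mapping of the form
\[F_1(z)=h(z_1),\qquad F_j(z)=\psi_j\big(z_j-g_j(z_1)\big)\quad\hbox{for }j\ge2,\]
where $h$ and the $\psi_j$ are continuously differentiable bijections of $\R$ with positive derivatives. If $v_j\ne0$, let $g_j(t)=w_jt$ and define $\psi_j$ on a half-line by
\[\psi_j\big(x_j(t)-w_jt\big)=-n_j(t),\qquad t\ge t_0.\]
The argument and the value are both unbounded, and both have derivatives of sign $-v_j$. So $\psi_j$ is well defined and $\psi_j'>0$. We extend it to $\R$ by its tangent line at the endpoint. If $v_j=0$, let $\psi_j$ be the identity and let $g_j(t)=x_j(t)$ for $t\ge t_0$, again extended by its tangent line. In this case $x_j'(t)\to u_j=w_j$, so $\sup|g_j'|<\rho$ for large $t_0$. For any choice of $h$, the mapping $F$ is onto, has signature $I$, and satisfies $\kappa(F)<\rho$. Moreover,
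\begin{equation}\label{eq:curve}
F_j(x(t))=-n_j(t)\qquad\hbox{for all }j\ge2\hbox{ and }t\ge t_0.
\end{equation}

Suppose that $z$ solves VI$(K,F)$, and let $t=z_1$. If $t>t_0$, monotonicity of $N_K$ and \eqref{eq:curve} give
\[\sum_{j\ge2}\big(F_j(z)-F_j(x(t))\big)\big(z_j-x_j(t)\big)\le0.\]
Since each $\psi_j$ is strictly increasing, $z=x(t)$. The normal vectors $-F(z)$ and $n(t)$ are both orthogonal to $x'(t)$, and they agree outside the first coordinate. As $x_1'(t)=1$, we get $h(t)=-n_1(t)$.

If $t\le t_0$, test the VI at $p=x(t_0+1)$. This gives
\[h(t)(t_0+1-t)\ge\sum_{j\ge2}F_j(z)(z_j-p_j)\ge-\beta(t),\]
where
\[\beta(t)=\sum_{j\ge2}\big|\psi_j(p_j-g_j(t))\big|\,\big|p_j-g_j(t)-\psi_j^{-1}(0)\big|.\]
Indeed, the $j$-th term can be negative only when $z_j$ lies between $p_j$ and $g_j(t)+\psi_j^{-1}(0)$. Since $t_0+1-t\ge1$, it follows that $h(t)\ge-\beta(t)$.

Let $\phi(t)=-\beta(t)$ for $t\le t_0$ and $\phi(t)=-n_1(t)$ for $t>t_0$. This function does not depend on $h$, and every solution satisfies $h(z_1)\ge\phi(z_1)$. The numbers $\inf_{t\ge k}\phi(t)$, for integers $k$, are finite and nondecreasing, and they tend to $+\infty$. We can therefore choose $h$ with $h(k+1)<\inf_{t\ge k}\phi(t)$ for every integer $k$. Then $h<\phi$ everywhere, and there is no solution.
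\end{proof}

\section{Thresholds of Particular Sets}\label{sec:sets}

We begin with linear equality constraints. A \emph{circuit} of a subspace is a nonzero vector in it with minimal support. Every nonzero vector $v$ of a subspace is a sum of circuits $c$ satisfying $c_jv_j>0$ whenever $c_j\ne0$ \cite{RockElem}. The next formula identifies $1/\tau$ with a circuit imbalance measure of the kind studied in linear programming \cite{ENV}.

\begin{lemma}\label{lem:circuit}
For a subspace $W$, the number $\tau(W)$ is the minimum of $1$ and the ratios $|c_k|/\sum_{j\ne k}|c_j|$, taken over all circuits $c$ of $W^\perp$ and all $k$ with $c_k\ne0$. A ratio with zero denominator is read as $+\infty$.
\end{lemma}
\begin{proof}
Let $u\in W$ and $v\in W^\perp$ satisfy $|u_k|=\|u\|_\infty=1$ and $\omega(u,v)<1$. Then $u_kv_k<0$. In the decomposition of $v$, choose a circuit $c$ with $c_k\ne0$. We have $c_ku_k=-|c_k|$, and $c_ju_j>0$ implies $|u_j|\le\omega(u,v)$. Since $\ip{c}{u}=0$, we obtain $|c_k|\le\omega(u,v)\sum_{j\ne k}|c_j|$. This proves the lower bound.

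Conversely, let a circuit $c$ and an index $k$ have ratio $r<1$. By minimality of the support, the coordinates $j\ne k$ with $c_j\ne0$ are linearly independent on $W$. Extend them to a set $B$ of coordinates that parametrizes $W$. Then $k\notin B$, and the coordinates outside $B$ parametrize $W^\perp$. Choose $u\in W$ with $u_j=r\sign c_j$ for $j\in B$, so that $|u_k|=1$. Choose $v\in W^\perp$ with $v_j=-u_j$ for $j\notin B$. Now $u_jv_j\ge0$ implies $|u_j|\le r$, and hence $\omega(u,v)\le r$.
\end{proof}

\begin{corollary}\label{cor:values}
Let $m\ge2$. The threshold $\tau(K_\infty)$ has the following values.
\begin{itemize}
\item[(a)] It is $1/(m-1)$ for the budget half-space $K=\{x\mid\sum_ix_i\le b\}$ and for its boundary hyperplane.
\item[(b)] It is $1/\sqrt{m-1}$ for the second-order cone $K=\{x\mid x_1\ge\|(x_2,\ldots,x_m)\|\}$.
\item[(c)] It is $0$ for the $2\times2$ semidefinite cone $K=\{x\in\R^3\mid x_1,x_2\ge0,\ x_1x_2\ge x_3^2\}$.
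\item[(d)] It is $1$ for every nonempty set $K=\{x\mid x\ge0,\ x\ge Px+b\}$, where $P$ is a nonnegative matrix with row sums at most $1$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) For the hyperplane, apply Lemma~\ref{lem:circuit} with $c=(1,\ldots,1)$. The half-space has the same threshold, since $\omega(u,v)=\omega(-u,-v)$ and $\omega(u,0)=1$.

(b) Up to positive multiples, the pairs with $u,v\ne0$ are $u=(1,z)$ and $v=(-1,z)$, where $\|z\|=1$. For them, $\omega(u,v)=\|z\|_\infty$, whose minimum is $1/\sqrt{m-1}$.

(c) For $0<\epsilon<1$, the vector $v=(-\epsilon^2,-1,2\epsilon)$ is normal at $u=(1,\epsilon^2,\epsilon)$, and $\omega(u,v)=\epsilon$.

(d) If $x\ge0$ and $x\ge Px$, then $(P[x]_r)_i\le\min\{x_i,r\}$ for every $i$. Thus $K_\infty$ is closed under truncation, and Lemma~\ref{lem:trunc} applies.
\end{proof}

By Theorem~\ref{thm:closed}(b), the conclusion of \cite{AN1} extends to all sets in part (d) when the diagonal entries are positive. These sets generally have no product structure. In part (c), no positive bound on the coupling ratio is sufficient, as the following example shows directly.

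\begin{example}\label{ex:psd}
Let $K$ be the cone of Corollary~\ref{cor:values}(c), let $0<\epsilon<1/3$, and let
\[F(x)=(\epsilon^4x_1,\ x_2,\ x_3-3\epsilon x_1-1),\qquad\kappa(F)=3\epsilon.\]
An interior point is not a solution, since $F_1>0$ there. The origin is not a solution, since $(1,1,1)\in K$. At any other boundary point, a solution would satisfy $F(x)=\lambda(x_2,x_1,-2x_3)$ with $\lambda\ge0$. The first two equations give $x_1>0$, $\lambda=\epsilon^2$, and $|x_3|=\epsilon x_1$. The third reads $(1+2\epsilon^2)x_3=3\epsilon x_1+1$, which is impossible.
\end{example}

\begin{example}
Let $K=\{x\in\R^2\mid x_1\ge x_2^2\}$. Its recession cone is a coordinate ray, so $\tau(K_\infty)=1$. However, $n=(-1,2t)$ is normal at $x=(t^2,t)$, and $\omega(x,n)=1/t$ for $t\ge1$. Thus $\tau_*(K)=0$. By Theorem~\ref{thm:main}, every regular weakly coupled mapping with signature $I$ and $\kappa(F)<1$ gives a solvable VI on $K$. By Theorem~\ref{thm:semi}, this fails at arbitrarily small coupling ratios if regularity is replaced by a closed range. Hence neither regularity in Theorem~\ref{thm:main} nor the assumption on $K$ in Theorem~\ref{thm:closed}(b) can be omitted.
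\end{example}

\begin{remark}
Each weakly coupled mapping is the mapping of a game with scalar actions. The signature records which costs are convex, and which are concave, in the player's own action. Affine mappings correspond to quadratic costs. For signature $I$, the solutions of the VI are the variational equilibria of the game with shared constraint $K$. Our counterexamples exclude solutions of the VI, but other generalized Nash equilibria may exist. In Example~\ref{ex:psd}, the origin is one.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have determined the closed convex sets to which the weak coupling result of \cite{AN1} extends. With its hypotheses unchanged, these are the products of a coordinate subspace and a compact set. For regular mappings with prescribed signs, the answer is a splitting condition and a threshold, both read from the recession cone, and affine examples show that neither can be relaxed. We also obtained exact criteria under the closed range hypothesis for compact sets plus cones and, with positive signs and a uniform coupling ratio, for semialgebraic sets. We have not characterized the borderline case $\kappa(F)=\tau(K_\infty)$ in general, or the closed range problem with prescribed signs on arbitrary closed convex sets.

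\begin{thebibliography}{99}
\bibitem{AN1} S. Arefizadeh and A. Nedi\'c. Non-monotone variational inequalities. arXiv:2408.16918, 2024.
\bibitem{AN2} S. Arefizadeh and A. Nedi\'c. On non-monotone variational inequalities. arXiv:2510.02724, 2025.
\bibitem{AN3} S. Arefizadeh and A. Nedi\'c. Existence of solutions for non-monotone variational inequalities and implications for games. \emph{J. Optim. Theory Appl.}, 210:23, 2026. arXiv:2512.16141.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Eaves} B. C. Eaves. On the basic theorem of complementarity. \emph{Math. Programming}, 1:68--75, 1971.
\bibitem{ENV} F. Ekbatani, B. Natura, and L. A. V\'egh. Circuit imbalance measures and linear programming. In \emph{Surveys in Combinatorics 2022}. Cambridge University Press, 2022.
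\bibitem{FP} F. Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{GM} D. Gabay and H. Moulin. On the uniqueness and stability of Nash equilibria in noncooperative games. In \emph{Applied Stochastic Control in Econometrics and Management Science}. North-Holland, 1980.
\bibitem{GS} M. S. Gowda and D. Sossa. Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones. \emph{Math. Programming}, 177:149--171, 2019.
\bibitem{HS} P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. \emph{Acta Math.}, 115:271--310, 1966.
\bibitem{More} J. J. Mor\'e. Coercivity conditions in nonlinear complementarity problems. \emph{SIAM Review}, 16:1--16, 1974.
\bibitem{Ouhabaz} E. M. Ouhabaz. Invariance of closed convex sets and domination criteria for semigroups. \emph{Potential Anal.}, 5:611--625, 1996.
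\bibitem{PO} F. Parise and A. Ozdaglar. A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis. \emph{Games Econom. Behav.}, 114:47--82, 2019.
\bibitem{RockElem} R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and Its Applications}. University of North Carolina Press, 1969.
\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Rosen} J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33:520--534, 1965.
\bibitem{Smith} T. E. Smith. A solution condition for complementarity problems: With an application to spatial price equilibrium. \emph{Appl. Math. Comput.}, 15:61--69, 1984.
\end{thebibliography}

\end{document}
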